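# The price of reusing resamples in multiple hypothesis testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resampling p-values for many hypotheses are routinely computed from one list of random permutations, or from one random seed. This makes them dependent even when the data sets are independent, and De Bie and Shawe-Taylor warned that an unlucky list could spoil all the tests together. We determine how large the damage can be. The Benjamini–Hochberg procedure can lose control of the false discovery rate, but never by more than a factor $\kappa\approx2.038$, whatever the test statistics and the numbers of hypotheses and resamples. If the resamples are generated without looking at the data, the factor is at most $\pi^2/6$. Both constants are best possible, and $\pi^2/6$ is already approached with a single list of label permutations. They replace the logarithmic factor of the Benjamini–Yekutieli bound. In contrast, a uniform bound on the $k$-family-wise error rate loses only a second-order term.

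## 1 Introduction

A resampling test judges an observed pattern by comparing its strength with the strengths found in $m$ artificial data sets. Its p-value therefore has two sources of randomness, the data and the simulation, and the usual guarantee averages over both.

Gene expression data provide a running example. Each gene is tested for association with a tissue label by permuting the tissues, and it is much cheaper to draw the permutations once than to draw them afresh for every gene. The p-values are then often passed to the Benjamini–Hochberg (BH) procedure [4]. For independent p-values, BH controls the false discovery rate (FDR), the expected value of the false discovery proportion (FDP). But p-values computed from the same permutations are not independent, even if the genes are.

In their study of the $k$-family-wise error rate ($k$-FWER), the probability of $k$ or more false rejections, De Bie and Shawe-Taylor [8] keep the two sources of randomness apart. Their Section 9 argues that this matters most when one sample $G_m$ of transformations serves many tests, because an atypical sample then affects all of them. This suggests a question that they do not ask: *if the resamples are reused and no correction is made, what is the worst that can happen?*

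We answer it for independent data sets with arbitrary test statistics. The general bound for dependent p-values [5] inflates the FDR by a harmonic sum $\sum 1/j$. We show that reuse costs only a constant factor, and we find the best constant. When the resamples do not depend on the data, the harmonic sum is replaced by $\sum1/j^2$.

## 2 Resampling tests and multiple testing

Let $A$ index $N$ null hypotheses, and let $A_0\subseteq A$ index the $N_0$ true ones. Hypothesis $\alpha$ is tested on data $X_\alpha$ with a pattern function (test statistic) $T_\alpha$. The $X_\alpha$ are independent. An index may also stand for a whole study with dependent genes, with $T_\alpha$ being, say, the $k$th largest gene-wise statistic.

All simulation randomness is collected in a *seed* $\omega$, independent of the data. Test $\alpha$ reports the number $C_\alpha\in\{0,\dots,m\}$ of resamples whose pattern strength is at least $T_\alpha(X_\alpha)$. This count is a function of $(X_\alpha,\omega)$. Throughout,
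$$n=m+1,\qquad p_\alpha=(1+C_\alpha)/n .$$

**Definition 1.** *The test of $\alpha\in A_0$ is a* resampling test *if, given $X_\alpha$, the count $C_\alpha$ has law $\mathrm{Bin}(m,u_\alpha)$, where $u_\alpha=u_\alpha(X_\alpha)$ satisfies $P(u_\alpha\le t)\le t$ for all $t\ge0$. It is* blind *if its $m$ resamples are functions of $\omega$ alone and are i.i.d. with the law of $X_\alpha$.*

We assume that all true hypotheses have resampling tests. The upper bounds need no such assumption for the false ones. There are three main examples.

- In the *direct scheme* of [8], the null law is invariant under a finite group $G$. The seed is one list $G_m=(g_1,\dots,g_m)$ of independent uniform elements, and the resamples are $g_iX_\alpha$. Here $u_\alpha$ is the p-value computed from the whole group.
- If one sample is simulated from a known null law and reused for different pattern functions, the tests are blind.
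- In the *sorted scheme*, the resamples are $g_ix_\alpha^*$, where $x_\alpha^*$ is a fixed representative of the orbit of $X_\alpha$, such as the sorted expression vector. Conditionally on the orbits these tests are blind, so our bounds for blind tests apply.

Fix $q\in(0,1)$. BH rejects the hypotheses with $p_\alpha\le qR/N$, where $R$ is the largest $k\ge0$ such that at least $k$ p-values are at most $qk/N$. The FDP is the number of false rejections divided by $\max(R,1)$. With independent seeds for the different tests, $\mathrm{FDR}\le qN_0/N$ [4]. This is our benchmark.

For $\alpha\in A_0$ and $L\le m$, put
$$F_\alpha(j)=P(C_\alpha<j\mid\omega),\qquad M_{\alpha,L}=\max_{1\le j\le L}\frac{nF_\alpha(j)}{j},\qquad M_\alpha=M_{\alpha,m}.$$
An empty maximum is zero. Thus $M_\alpha$ is the largest ratio of actual to nominal level for the seed that was drawn. The standard leave-one-out argument reduces the FDR to this quantity.

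**Lemma 1.** *With $L=\lfloor qn\rfloor$,*
$$E(\mathrm{FDP}\mid\omega)\le\frac qN\sum_{\alpha\in A_0}M_{\alpha,L}.$$

*Proof.* Let $R_\alpha\ge1$ be the number of rejections after $p_\alpha$ is replaced by $0$. If $\alpha$ is rejected, then $R=R_\alpha$ and $p_\alpha\le qR_\alpha/N$. Given $\omega$, the variables $p_\alpha$ and $R_\alpha$ are independent, and $P(p_\alpha\le t\mid\omega)\le M_{\alpha,L}\,t$ for $t\le q$. Hence $\alpha$ contributes at most
$$E\big(I(p_\alpha\le qR_\alpha/N)/R_\alpha\mid\omega\big)\le qM_{\alpha,L}/N,$$
where $I(\cdot)$ is the indicator function. ∎

## 3 A single test, given the seed

At any fixed $j$, the ratio $nF_\alpha(j)/j$ has mean at most one. The difficulty is that the other tests carry information about the seed, so BH may select an unfavourable $j$. We need a bound that holds for all $j$ at once.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. The density of $\Gamma_j$ is
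$$f_j(v)=e^{-v}v^{j-1}/(j-1)!.$$
For $\lambda>1$, let $\rho(\lambda)\in(0,1)$ solve $\rho=1-e^{-\lambda\rho}$, and define
$$\kappa=\min_{\lambda>1}\{\lambda-\ln\rho(\lambda)\}=2.0378\ldots$$
The minimum is attained, since the expression diverges at both ends of the range.

The next lemma collects known facts. The law of the maximum in (1) is studied in [7].

**Lemma 2.** *For $L\ge1$ and $\lambda>1$,*
$$E\max_{j\le L}\frac{\Gamma_j}{j}=\sum_{j=1}^L\frac1{j^2},\tag{1}$$
$$\sum_{j\ge1}\frac{P(\Gamma_j>\lambda j)}{j}=-\ln\rho(\lambda).\tag{2}$$

*Proof.* Use the numbers of points in $(0,t],(t,2t],\dots$ as the successive offspring numbers of a branching process. Its total progeny is $Z=\inf\{j:\Gamma_j>tj\}$, which has the Borel law $P(Z=j)=e^{-tj}(tj)^{j-1}/j!$. The maximum in (1) exceeds $t$ exactly when $Z\le L$. Since $P(Z=j)$ integrates over $t>0$ to $1/j^2$, we obtain (1).

For $t=\lambda$, the survival probability $P(\Gamma_j\le\lambda j\text{ for all }j)$ equals $\rho(\lambda)$. Sparre Andersen's identity [9, XII.7] states that a random walk $(S_j)$ never becomes positive with probability $\exp(-\sum_jP(S_j>0)/j)$. Taking $S_j=\Gamma_j-\lambda j$ gives (2). ∎

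We now drop the index $\alpha$. Write $U_{(j)}$ for the $j$th smallest of $m$ independent uniform variables on $[0,1]$.

**Theorem 1.** *Let $u$ be independent of $\omega$, with $P(u\le t)\le t$ for all $t\ge0$, and let $C$ have law $\mathrm{Bin}(m,u)$ given $u$. Then:*

(a) *$E(M-\lambda)_+\le-\ln\rho(\lambda)$ for every $\lambda>1$. In particular, $EM\le\kappa$ and $EM^2\le6$.*

(b) *$EF(j)^r\le EU_{(j)}^r$ for $1\le j\le m$ and all integers $r\ge1$.*

(c) *For a blind test, $EM_L\le\sum_{j\le L}j^{-2}$.*

*Proof.* For (a) and (b) we may assume that $u$ is uniform. Indeed, with fresh randomness, the randomised probability integral transform of $u$ gives a uniform $u'\le u$ that is independent of $\omega$. Retain each of the $C$ exceedances independently with probability $u'/u$. The resulting count $C'\le C$ is $\mathrm{Bin}(m,u')$ given $u'$, and passing to it can only increase $F$.

(a) Split according to whether $u\le\lambda j/n$. For every $j\le m$,
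$$\frac{nF(j)}j\le\lambda+\frac nj P\Big(u>\frac{\lambda j}n,\ C<j\ \Big|\ \omega\Big)\le\lambda+\sum_{i=1}^m\frac ni P\Big(u>\frac{\lambda i}n,\ C=i-1\ \Big|\ \omega\Big).$$
The last sum does not depend on $j$, so it bounds $(M-\lambda)_+$. Its terms with $\lambda i\ge n$ vanish.

The function $u\mapsto nP(\mathrm{Bin}(m,u)=i-1)$ is the density of the $i$th smallest of $n$ independent uniform variables. For $\lambda i<n$ this gives
$$nP(u>\lambda i/n,\ C=i-1)=P(\mathrm{Bin}(n,\lambda i/n)\le i-1).$$
By [1], $P(\mathrm{Bin}(n,a/n)\le c)\le P(\mathrm{Poisson}(a)\le c)$ for integers $c\le a-1$. The right side above is therefore at most $P(\Gamma_i>\lambda i)$. Now (2) proves the first claim, and $EM\le\kappa$ follows.

For $\lambda\ge2$ we have $\rho\ge3/4$, so $-\ln\rho\le(1-\rho)/\rho\le\frac43e^{-3\lambda/4}$. Hence
$$EM^2\le4+4E(M-2)_++2\int_2^\infty E(M-\lambda)_+\,d\lambda\le4+\tfrac{80}9e^{-3/2}<6 .$$

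(b) The same splitting gives $(F(j)-t)_+\le P(u>t,\ C<j\mid\omega)$ for $t\in[0,1]$. Therefore
$$E(F(j)-t)_+\le\int_t^1P(U_{(j)}>s)\,ds=E(U_{(j)}-t)_+ .$$
For $r=1$ take $t=0$. For $r\ge2$ integrate against $r(r-1)t^{r-2}dt$.

(c) Let $t_1,\dots,t_m$ be the resampled pattern strengths, and let $H(t)=P(T(X)>t)$. Then $F(j)$ is the $j$th smallest of the $H(t_i)$. Randomising at atoms gives independent uniform variables $U_i\ge H(t_i)$, so $F(j)\le U_{(j)}$. The vector $(U_{(j)})_{j\le m}$ is distributed as $(\Gamma_j/\Gamma_n)_{j\le m}$, which is independent of $\Gamma_n$. Since $E\Gamma_n=n$,
$$EM_L\le E\max_{j\le L}nU_{(j)}/j=E\max_{j\le L}\Gamma_j/j,$$
and (1) applies. ∎

## 4 Controlling the FDR

Lemma 1 and Theorem 1 together give the main upper bound.

**Theorem 2.** *Consider resampling tests on independent data sets, sharing their seed in any way. Then BH at level $q$ satisfies*
$$\mathrm{FDR}\le\kappa\,\frac{qN_0}N .$$
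*If the tests of the true hypotheses are blind, then*
$$\mathrm{FDR}\le\frac{qN_0}N\sum_{j\le q(m+1)}\frac1{j^2}\le\frac{\pi^2}6\cdot\frac{qN_0}N .$$

Running BH at level $q/2.038$, or $q/1.645$ for blind tests, therefore restores control at level $q$.

*Remark 1.* For blind tests, independence can be weakened to positive regression dependence, so that several patterns may be tested on the same data. Suppose that all resamples are functions of $\omega$ alone. Suppose also that the vector $\mathbf T$ of observed pattern strengths has $P(\mathbf T\in B\mid T_\alpha\ge s)$ non-decreasing in $s$, for every increasing set $B$ and every $\alpha\in A_0$.

Given $\omega$, the number $R$ is a non-decreasing function of $\mathbf T$. Rejection of $\alpha$ forces
$$u_\alpha\le F_\alpha(\lfloor nqR/N\rfloor)\le M_{\alpha,L}\,qR/N,\qquad L=\lfloor qn\rfloor.$$
By [6, Lemma 3.2], a valid p-value $u$ satisfies $E(I(u\le cR)/R)\le c$ whenever $P(R<r\mid u\le t)$ is non-decreasing in $t$ for each $r$ (with $0/0=0$). So Lemma 1 and the second bound of Theorem 2 still hold.

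## 5 Controlling the k-FWER and the FDP

We turn to the error measures of [8]. Let $V(t)=\#\{\alpha\in A_0:p_\alpha\le t\}$. The first bound below concerns one value of $k$, and the second is uniform in $k$.

**Theorem 3.** *Consider resampling tests on independent data sets, sharing their seed in any way. For $1\le j\le m$ and $1\le r\le k\le N_0$,*
$$P(V(j/n)\ge k)\le\frac{\binom{N_0}r}{\binom kr}\prod_{i=0}^{r-1}\frac{j+i}{n+i}.\tag{3}$$
*Moreover,*
$$P\big(\exists k\in\{1,\dots,N\}:V(kq/N)\ge k\big)\le\min\{\kappa q,\ q+29q^2\}.\tag{4}$$

*Proof.* By conditional independence, $E\binom{V(j/n)}r$ is the sum of $E\prod_{\alpha\in B}F_\alpha(j)$ over the $r$-subsets $B$ of $A_0$. By Hölder's inequality and Theorem 1(b), each term is at most $EU_{(j)}^r$, which is the product in (3). Markov's inequality gives (3).

For (4), put $x=(q/N)\sum_{\alpha\in A_0}M_\alpha$. Then $Ex\le\kappa q$ and $Ex^2\le6q^2$. If the p-values outside $A_0$ are set to $1$, the FDP of BH is the indicator of the event in (4). By Lemma 1, that event has conditional probability at most $x$. This gives the bound $\kappa q$.

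The event for $k=1$ has probability at most $q$, by Theorem 1(b) with $r=1$. For $k\ge2$,
$$P(V(kq/N)\ge k\mid\omega)\le(kx)^k/k!\le2e^{k-2}x^k .$$
If $x\le1/(2+e)$, these terms sum to at most $(2+e)x^2$. Otherwise $x\le(2+e)x^2$. In either case the union over $k\ge2$ has conditional probability at most $(2+e)x^2$, and $6(2+e)<29$. ∎

Outside the event in (4), the list $\{\alpha:p_\alpha\le kq/N\}$ has at most $k-1$ false rejections for every $k$. One may thus choose $k$ after seeing the data, as in [8], and bound the FDP by $k-1$ divided by the length of the list. To first order in $q$, reuse costs this procedure nothing.

*Remark 2.* A second-order term is unavoidable. Take $N=N_0=2$, $n\ge3$ and $q=2/n$, with uniform data and $T(x)=-x$. Give the first test a uniform sample with spacings $s_1,\dots,s_n$. Give the second the sample obtained by exchanging $s_1$ and $s_3$, listed in random order. Both tests are blind, and the event in (4) has probability
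$$q-E(s_1s_3)+E(s_2^2)=q+\frac1{n(n+1)}=q+\frac{q^2}{4+2q}.$$

## 6 The constants are best possible

It is convenient to describe BH through
$$h(j)=\frac{qn}N\,\#\{\alpha:C_\alpha<j\}.$$
The *threshold* is the largest $j\ge0$ with $h(j)\ge j$, and BH rejects exactly the hypotheses whose count is below it.

We first arrange the false hypotheses so that $h(j)=j$ for all $j\le L$. A small perturbation can then move the threshold to whichever $j$ is worst for the given seed. Counts are binomial, so this balance has to be achieved by a mixture of binomial laws.

**Lemma 3.** *Fix an even $L\ge2$. There is $\gamma>0$ such that, for all large $m$, some finitely supported positive measure $\mu$ on $(0,1)$ has the following properties.*

(a) *The function $b(j)=n\int P(\mathrm{Bin}(m,u)<j)\,d\mu(u)$ satisfies $b(j)=j$ for $j\le L$, and $b(j)\le(1-\gamma)j$ for $L<j\le m$.*

(b) *$\mu$ has at least $L$ atoms. For each atom $u$, the product $mu$ stays in a fixed compact subset of $(0,\infty)$.*

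(c) *$\beta_m=n\mu((0,1))$ converges to a finite positive limit.*

*Proof.* Let $\nu_m$ be the image of the measure $n(1-u)^mdu$ under $v=mu/(1-u)$. We have
$$P(\mathrm{Bin}(m,u)=c)=\binom mc(v/m)^c(1-u)^m,$$
and the integral of this over $u$ is $1/n$. So for $c\le m$ the $c$th moment of $\nu_m$ is $m^c/\binom mc$, which tends to $c!$ for fixed $c$.

Take the $\ell$-point Gauss quadrature rule for $\nu_m$, with nodes $v_i>0$ and weights $a_i>0$. It integrates $v^c$ exactly for $c<2\ell$. For $2\ell\le c\le m$ it underestimates the integral, because the error of Hermite interpolation at the nodes is a positive multiple of $\prod_i(v-v_i)^2$.

The rule depends continuously on the first $2\ell$ moments. As $m\to\infty$ it therefore tends to the Gauss–Laguerre rule, whose error at $c=2\ell$ is strictly positive.

Let $\mu_\ell$ put mass $a_i/(n(1-u_i)^m)$ at $u_i=v_i/(m+v_i)$. Then $n\int P(\mathrm{Bin}(m,u)=c)\,d\mu_\ell$ equals $1$ for $c<2\ell$. It is at most $1$ for all $c\le m$, and it is bounded away from $1$ at $c=2\ell$.

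Set $\mu=(\mu_{L/2}+\mu_L)/2$. Then (b) and (c) hold, and $b(j)=j$ for $j\le L$. For $j>L$ we have $b(j)\le\min\{j-\gamma_0,\beta_m\}$ with a fixed $\gamma_0>0$. Since $\beta_m$ is bounded, this gives (a). ∎

The next lemma shows that the proof of Theorem 1(a) loses nothing in the limit.

**Lemma 4.** *There is a positive integer random variable $J_\infty$, with full support, and for each $v>0$ a coupling of it with $C_v\sim\mathrm{Poisson}(v)$, such that*
$$\int_0^\infty E\,\frac{I(C_v<J_\infty)}{J_\infty}\,dv\ge\kappa .$$

*Proof.* Let $\lambda$ attain the minimum defining $\kappa$, and put $w_j=f_j(\lambda j)$. The series (2) may be differentiated term by term, since the differentiated series converges locally uniformly on $(1,\infty)$. Stationarity at $\lambda$ then gives $\sum_jw_j=1$. Let $P(J_\infty=j)=w_j$.

Fix $v$, and put $Z=C_v+1$ and $k=\lfloor v/\lambda\rfloor$. Note that $P(Z=j)=f_j(v)$. For $j\le k$ we have $f_j(v)\le w_j$, because $f_j$ decreases on $[j-1,\infty)$. Place mass $f_j(v)$ on $(Z,J_\infty)=(j,j)$ for these $j$.

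We claim that
$$\sum_{j=k+1}^{\ell}(f_j(v)-w_j)\ge0\qquad\text{for every }\ell>k.\tag{5}$$
For $j>k$ put $s=v/(\lambda j)<1$. Then $\ln(f_j(v)/w_j)=(j-1)\ln s+\lambda j(1-s)$, which has the sign of
$$\lambda-\frac{j-1}j\cdot\frac{\ln(1/s)}{1-s}.$$
This expression decreases with $j$. So the partial sums in (5) first rise from zero and then fall to their limit. The limit is $\sum_{j\le k}(w_j-f_j(v))\ge0$, which proves (5).

By (5), matching masses in increasing order pairs all of $\{J_\infty=j\}$, for each $j>k$, with values $k<Z\le j$. Complete the coupling by pairing the remaining masses independently. The integrand is then at least
$$\sum_{j:\,\lambda j\le v}\frac{f_j(v)}j+\sum_{j:\,\lambda j>v}\frac{w_j}j .$$
Its integral is $\sum_jP(\Gamma_j>\lambda j)/j+\lambda=\kappa$. ∎

**Theorem 4.** *Fix $\varepsilon>0$. For every sufficiently small $q$, there are tests on independent data sets with a shared seed such that $\mathrm{FDR}\ge(\kappa-\varepsilon)q$. There are also blind tests such that $\mathrm{FDR}\ge(\pi^2/6-\varepsilon)q$. In both cases every test, including those of the false hypotheses, uses resamples that are i.i.d. from its null law given its data.*

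*Proof.* Each null hypothesis says that $X_\alpha$ is uniform on $[0,1]$, and $T(x)=-x$, so that $u_\alpha=X_\alpha$. It suffices to construct counts that are $\mathrm{Bin}(m,X_\alpha)$ given $X_\alpha$. The resamples can then be drawn from their conditional law given the count.

The seed consists of a common part $\omega_0$ and independent private parts. In this proof $F$ and $M$ are defined by conditioning on $\omega_0$, and Theorem 1 still applies. Let $c$ denote the target constant, and fix a small $\delta>0$.

*True hypotheses.* We construct an even $L$, a bound $\Lambda$, and $J=J(\omega_0)\in\{1,\dots,L\}$ such that
$$\liminf_{m\to\infty}E\min\{nF(J)/J,\ \Lambda\}\ge c-\delta .\tag{6}$$
The probabilities $z_j=P(J=j)$ will be positive and independent of $m$.

For $c=\pi^2/6$, let all true hypotheses use one uniform sample $\omega_0$, so that $F(j)=U_{(j)}$. Let $J$ maximise $U_{(j)}/j$ over $j\le L$. Its law is that of the maximiser of $\Gamma_j/j$, and (6) follows from (1) for large $L$ and $\Lambda$.

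For $c=\kappa$, take $\omega_0=J_\infty$ and $J=\min(J_\infty,L)$. On $nu\le\Lambda$, the laws $\mathrm{Bin}(m,u)$ and $\mathrm{Poisson}(nu)$ differ by $o(1)$ in total variation, uniformly in $u$. Given $X_\alpha=u$ in this range, use private randomness to draw $C_{nu}$ from the coupling of Lemma 4, and then a binomial count that agrees with it with probability $1-o(1)$. For $nu>\Lambda$, draw the count independently. The left side of (6) is then at least
$$\int_0^\Lambda E\,\frac{I(C_v<J_\infty\le L)}{J_\infty}\,dv,$$
which exceeds $\kappa-\delta$ for large $L$ and $\Lambda$.

*False hypotheses.* Take $\mu$ from Lemma 3. For each atom $u$, let a limiting fraction $\mu(\{u\})/q$ of the tests have the constant observation $u$. The true hypotheses form the remaining fraction $\theta=1-\beta_m/(qn)$, which tends to $1$ as $m\to\infty$.

Given $\omega_0$, draw the counts of the false hypotheses independently, with
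$$P(C<j\mid\omega_0)=P(\mathrm{Bin}(m,u)<j)+\eta\,(I(J=j)-z_j)\,I(1\le j\le L).$$
By Lemma 3(b), the binomial probabilities of $0,\dots,L$ are bounded below. So this defines a distribution for all small $\eta>0$, uniformly in large $m$. Averaging over $\omega_0$ returns $\mathrm{Bin}(m,u)$. The resamples of these tests depend on the seed alone.

*The threshold.* As $N\to\infty$, the law of large numbers gives
$$h(j)\to b(j)+\eta\beta_m(I(J=j)-z_j)I(j\le L)+q\theta\,nF(j).$$
On the event $M\le q^{-1/2}$, the last term is at most $\sqrt q\,j$. This event fails with probability at most $\kappa\sqrt q$.

If $q$ is small in terms of $L$, $\eta$ and the $z_j$, then on this event the limit exceeds $j$ at $j=J$ and is less than $j$ for every $j>J$. So the threshold is eventually $J$. The limiting FDP is $q\theta\,nF(J)$ divided by the limit of $h(J)$. Hence
$$\liminf_{N\to\infty}\frac{\mathrm{FDR}}q\ge\theta\,\frac{E\min\{nF(J)/J,\Lambda\}-\Lambda\kappa\sqrt q}{1+\eta\beta_m+\sqrt q}.\tag{7}$$
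Choose $\delta$, then $\eta$, then $q$ small, and finally $m$ and $N$ large. The result follows from (6) and (7). ∎

## 7 A single list of permutations

Theorem 4 allows different tests to use the seed in different ways. We now show that inflation also occurs when every test applies the same permutations. In the sorted scheme it reaches the upper bound of Theorem 2.

We begin with the test of a true hypothesis. Let $G$ be the symmetric group on $4D$ labels, with identity $\mathrm{id}$. The data are an arrangement $X\in G$, uniform under the null hypothesis, and $G$ acts by left multiplication.

Let $K$ be the subgroup that rotates the first $D$ labels cyclically and permutes the others freely, and let $d$ be its index. For $g\in K$, let $\tau(g)\in\{0,\dots,D-1\}$ be the amount of rotation. Put $\tau(g)=D$ for $g\notin K$.

In the direct scheme, take $T=\tau$ on $K$ and $T=-1$ elsewhere. If $X\notin K$, then $C=m$. If $X\in K$, then $C=\#\{i:\tau(g_i)\le D-1-\tau(X)\}$. In the sorted scheme, take $x^*=\mathrm{id}$ and $T=-\tau$. In both schemes,
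$$nF(j)=\xi_{(j)},\qquad\text{where }\xi(g)=\frac{n\tau(g)}{Dd}$$
and $\xi_{(j)}$ is the $j$th smallest of $\xi(g_1),\dots,\xi(g_m)$.

Set $m=\lfloor d\sqrt D\rfloor$ and let $D\to\infty$. Each value $\tau=0,\dots,D-1$ has probability $1/(Dd)$. The values of $\xi$ have spacing about $D^{-1/2}$ and range about $D^{1/2}$. So the points $\xi(g_i)$ converge to the unit-rate Poisson process.

Call the list *good* if its elements are distinct and differ from $\mathrm{id}$. Since $m\le(4D)^D$, we have $m^2/|G|\to0$, and the list is good with probability tending to one.

For $B\subseteq G$, a *decoy* for $B$ is a false hypothesis with constant data $X=\mathrm{id}$, whose pattern function is the indicator of $B\cup\{\mathrm{id}\}$. For a good list $S$, its count is $|S\cap B|$ in both schemes.

**Theorem 5.** *Fix $q\in(0,1)$ and $\varepsilon>0$. In both the direct and the sorted scheme, there are independent data sets with $N_0\ge1$ and*
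$$\mathrm{FDR}\ge\Big(\frac{\pi^2}6-\varepsilon\Big)\frac{qN_0}N .$$

*Proof.* Use one true hypothesis as above and $N-1$ decoys. Fix an even $L$ and $\delta>0$. Take $D$ so large that Lemma 3 applies, $\mu((0,1))\le q$ and $m>2L^2$. For a set $Q\subseteq G$ with at least $L$ elements, let $J(Q)$ be the smallest maximiser of $\xi_{(j)}/j$ over $j\le L$, computed within $Q$.

Define a random set $B$ as follows. With probability $\mu(\{u\})/q$, include each element of $G$ independently with probability $u$. With the remaining probability, take $B=G$. For a good list $S$, the function
$$h_S(j)=qn\,P_B(|S\cap B|<j)$$
equals $b(j)$ for $j\le m$. We now perturb the law of $B$, in a way that does not depend on $S$.

Choose distinct atoms $u_1,\dots,u_L$ of $\mu$. Multiply the law of $B$ at rate $u_t$ by
$$1+\eta\sum_{Q\subseteq G,\ |Q|=m-L}a_t(Q)\prod_{g\in Q}\frac{I(g\in B)-u_t}{u_t(1-u_t)} .$$
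For any real coefficients $a_t(Q)$ and small enough $\eta>0$, this is a probability density.

A term with $Q\not\subseteq S$ does not affect the law of $C=|S\cap B|$. A term with $Q\subseteq S$ changes $Ez^C$ at rate $u_t$ by
$$\eta\,a_t(Q)(z-1)^{m-L}(1-u_t+u_tz)^L .$$
Now $\sum_{j\ge1}P(C<j)z^{j-1}=Ez^C/(1-z)$. So the change that $Q\subseteq S$ makes to $h_S(j)$ is the coefficient of $z^{j-1}$ in
$$-\eta n\,(z-1)^{m-L-1}\sum_{t=1}^L\mu(\{u_t\})\,a_t(Q)\,(1-u_t+u_tz)^L .$$

Modulo $z^L$, the factor $(z-1)^{m-L-1}$ is invertible. The $L$ polynomials $(1-u_t+u_tz)^L$ form a basis modulo $z^L$, by the Vandermonde determinant in $u_t/(1-u_t)$. We can therefore prescribe the first $L$ coefficients separately for each $Q$. Do this so that, for every good list $S$,
$$h_S(j)=j+\eta\sum_{Q\subseteq S,\ |Q|=m-L}\Big(I(J(Q)=j)-\frac12\Big),\qquad j\le L .$$

A proportion at least $1-L^2/m>1/2$ of these sets $Q$ contain $L$ fixed elements of $S$ with the smallest values of $\xi$. All such sets have $J(Q)=J(S)$. The sum is thus positive at $j=J(S)$ and negative at every other $j\le L$. Together with Lemma 3(a), this gives, for small $\eta$ and with $J=J(S)$,
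$$J<h_S(J)<(1+\delta)J,\qquad h_S(j)<j\quad\text{for }J<j\le m .$$

These are finitely many strict inequalities. For large $N$, choose $N-1$ fixed decoys whose empirical law approximates that of $B$. The true hypothesis changes $h$ by at most $qn/N$, so $h$ satisfies the same inequalities on every good list. The threshold is then $J$, and $R\le(1+\delta)NJ/(qn)$. Hence
$$\mathrm{FDR}\ge\frac{q}{(1+\delta)N}\,E\Big(I(\text{good})\max_{j\le L}\frac{\xi_{(j)}}j\Big).$$
By Fatou's lemma and (1), the expectation has limit inferior at least $\sum_{j\le L}j^{-2}$ as $D\to\infty$. Take $L$ large and $\delta$ small. ∎

This example has few true hypotheses, so its FDR exceeds the benchmark $qN_0/N$ but not $q$. A simpler choice of decoys exceeds $q$ itself.

**Theorem 6.** *Fix $\varepsilon>0$. For every sufficiently small $q$, in both the direct and the sorted scheme, there are independent data sets with $\mathrm{FDR}\ge(1+e^{-3}-\varepsilon)q$.*

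*Proof.* Use $\lceil N/(qn)\rceil$ decoys for the empty set, and as many for $B=\{g:1<\xi(g)\le3\}$. Let all other hypotheses be true and tested as above. Their limiting fraction is $\theta=1-2/(qn)$.

Put $Y=\#\{i:g_i\in B\}$, and let $J=2$ if $Y\le1$ and $J=1$ otherwise. On good lists, $h(J)\ge J$, and as $N\to\infty$,
$$h(j)\to1+I(Y<j)+q\theta\,\xi_{(j)}.$$
If $q<1/9$ and $M\le q^{-1/2}$, the threshold is eventually $J$. Thus (7) holds with $\eta=0$, up to an error from bad lists that vanishes as $D\to\infty$. Taking $\Lambda$ large and then $q$ small, it remains to show that $E(\Gamma_J/J)=1+e^{-3}$ in the Poisson limit.

We have $E(\Gamma_J/J)=1+E\big((\Gamma_2/2-\Gamma_1)I(Y\le1)\big)$. Let $Y_0$ be the number of points in $(0,1]$. Given $(Y_0,Y)$ with $Y_0\ge2$, the difference $\Gamma_2/2-\Gamma_1$ has mean zero. The remaining cases are:

| $(Y_0,Y)$ | probability | mean of $\Gamma_1$ | mean of $\Gamma_2$ |
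|---|---|---|---|
| $(0,0)$ | $e^{-3}$ | $4$ | $5$ |
| $(0,1)$ | $2e^{-3}$ | $2$ | $4$ |
| $(1,0)$ | $e^{-3}$ | $1/2$ | $4$ |
| $(1,1)$ | $2e^{-3}$ | $1/2$ | $2$ |

They contribute $e^{-3}(-\frac32+0+\frac32+1)=e^{-3}$. ∎

## 8 Discussion

The separation of seed from data, and the warning about reuse, come from [8]. That paper attaches a confidence parameter to the list at a threshold fixed in advance. We instead allow the threshold to depend on the list, and we bound the resulting error on average. None of the theorems of [8] is used here.

Exact FDR control is known in some special cases. Fischer, Barry and Ramdas [10] prove it, even with early stopping, when the resamples are generated independently for each hypothesis. Bates et al. [3] prove it for a shared reference sample when all hypotheses use the same score and the same null law. Theorem 6 shows that exact control fails once the pattern functions may differ. One can also recentre the list at a privately chosen random member for each test [13]. This makes each p-value valid given the list, but the tests then use different permutations.

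To our knowledge, the best previous guarantee for arbitrary pattern functions and shared resamples was the harmonic bound of Benjamini and Yekutieli [5], which is sharp for general dependence [11]. On our grid of p-values, its argument gives the factor $\sum_{j\le q(m+1)}1/j$. For $m=999$ and $q=0.05$ this is $4.50$, and it grows without bound with $m$. Theorem 2 gives $2.04$, or $1.63$ for blind tests.

Conditioning on a shared variable, as in Lemma 1, is a standard step. Sun [14] relates the FDR under conditional independence to the inflation of the null tails, and [15] gives sharp bounds when the null p-values are conditionally i.i.d. We allow their conditional laws to differ, and use the binomial law of each count instead. Some such restriction is needed, since any family of p-values is trivially independent given a seed that determines them all.

Barber and Samworth [2] study a different relaxation, in which independent p-values are valid only on average over the hypotheses. They bound the worst-case factor between $7/6$ and $1.93$, and find a second-order loss under the global null. Theorems 2 and 3 show the same contrast. Placing false hypotheses near the BH boundary is a familiar device in lower bounds. It appears in [2], and Lim [12] uses a block of decoys for weighted conformal p-values much as we do in Theorem 6. The additional ingredients here are the exact balance of Lemma 3, the coupling of Lemma 4, and the perturbation in Theorem 5.

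## 9 Conclusions

For independent data sets, sharing a seed multiplies the FDR bound of BH by at most $\kappa\approx2.038$, and by at most $\pi^2/6$ for blind tests. Neither constant can be lowered. For one list of permutations applied to sorted data, the worst-case factor is exactly $\pi^2/6$. Uniform bounds on the $k$-FWER and the FDP are unaffected to first order.

Two refinements remain open. For the direct scheme, we have only located the worst-case factor in $[\pi^2/6,\kappa]$. For a single list, we have not determined the worst ratio of the FDR to $q$, as opposed to $qN_0/N$. Our extremal examples also use very many tests and specially designed pattern functions, so typical inflation may be much smaller.
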